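# Sharp landmark thresholds for the Gaussian Laplacian pyramid

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian pyramid (LP) learns a function as a sum of Gaussian kernel expansions whose bandwidth $r_l$ is halved from level to level. The streaming algorithm StreaMRAK keeps its matrices small by using only about $\sqrt{|Q_l|}$ of the $|Q_l|$ cover-tree nodes at level $l$ as landmarks.

We determine how far the number $m_l$ of landmarks can be lowered. Let the input distribution be doubling and compactly supported, and draw the landmarks uniformly from $r_l$-separated nodes. If $\sum m_l/|Q_l|<\infty$, then almost surely the error stays away from zero unless it vanishes at a finite level, however the levels are trained. On the flat torus this survives refitting all levels. If the series diverges, the nodes cover the support and each level uses population least squares, every continuous target is learned.

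We then let an oracle place the landmarks, for uniform inputs on $[0,1]^d$ and levels that obey the descent inequality of population ridge regression. All continuous targets can be learned exactly when $\sum m_lr_l^d=\infty$. If each landmark may have its own bandwidth, at most $r_l$, the criterion becomes $\sum m_l^{\max(1,d/2)}r_l^d=\infty$. In this model the square-root budget never suffices with shared bandwidths, and suffices with individual bandwidths exactly when $d\ge4$.

## 1 Introduction

Kernel ridge regression (KRR) is usually made affordable by restricting the estimator to the span of a few kernels, whose centers are called landmarks. Oslandsbotn, Kereta, Naumova, Freund and Cloninger [1] combine this idea with the LP [2]. Their algorithm, StreaMRAK, draws $m_l=\delta_0\sqrt{|Q_l|}$ landmarks from level $l$ of a cover tree, fits the current residual, and freezes the result. The square root is borrowed from the analysis of FALKON [3], where the kernel is fixed. It is the reason why an $m_l\times m_l$ matrix takes no more memory than the tree [1, Prop. 5.1].

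The convergence results [1, Thms. 5.4 and 5.5] concern the training error of the LP without sub-sampling. The outlook of [1] asks for an analysis of the generalization error with sub-sampling, and proposes error-driven sampling and refitting as improvements. We show that convergence does not extend to the square-root rule, and we find the budgets to which it does extend.

### 1.1 Setting

Inputs have a distribution $P$ with compact support $\mathcal X\subset\mathbb R^D$, and errors are measured in $L^2(P)$. Put $r_l=2^{-l}r_0$ and
$$G_{a,r}(x)=\exp\big(-|x-a|^2/2r^2\big).$$

**Definition 1.1 (Doubling distribution).** $P$ is doubling if $P(\mathcal B(x,2r))\le C_P\,P(\mathcal B(x,r))$ for all $x\in\mathcal X$ and $r>0$.

This allows the intrinsic dimension to vary with location and resolution.

### 1.2 Contribution and comparison to related work

We prove three results.

- **(C1)** For randomly sub-sampled levels and any doubling distribution, the threshold is divergence of $\sum m_l/|Q_l|$ (Thm. 3.1).
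- **(C2)** On the torus, joint refitting with unrestricted coefficients does not lower this threshold (Thm. 3.2).
- **(C3)** For descending pyramids (Def. 2.1) on the cube, we find the thresholds for freely placed landmarks, with shared and with individual bandwidths (Thm. 4.1).

Leeb [4] proves convergence and stability of an LP built from kernel smoothers on a finite sample. Multilevel kernel approximation is analyzed by Wendland [5] for compactly supported kernels whose centers fill the domain at every level, and greedy variants are studied in [6]. In (C1) and (C2), a level may cover a vanishing part of the domain. Our use of the expected energy decrease follows the analysis of randomized projection methods [7].

The difficulty in (C3) is that narrow Gaussians with clustered centers and large coefficients of both signs can act far from their centers. Mhaskar's converse theorems [8] assume separated centers. Ma, Wu and Yang [9] bound the order of univariate location mixtures using low-rank moment matrices. For a shared bandwidth, the estimate we need is a local form of Vybíral's variant of the Schur product theorem [10], and we claim no novelty for its idea. Approximation rates with free, unrestricted widths are studied in [11, 12].

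The main new estimate is Prop. 4.3. It treats Gaussians with different bandwidths below a given cap, where the low-rank structure is lost. For $d\ge2$ we use commuting differential operators along a complex null direction. For $d=1$ we adapt the heat-flow zero count of Kalai, Moitra and Valiant [13]. The matching example is a confluent exponential sum, as in classical Müntz theory [14]. To our knowledge, neither this estimate nor the thresholds have appeared before.

### 1.3 Organization of the paper

Section 2 describes the LP. Section 3 treats sampled landmarks and Section 4 freely placed ones. Section 5 gives the consequences for memory and Section 6 an outlook. Preparatory lemmas and the longer proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\|\cdot\|_1$ for the norm of $L^1(P)$. On $\mathbb C^d$, the product $z\cdot z'=\sum z_kz_k'$ is bilinear. A set is $r$-separated if its points are at distance at least $r$ from each other. Positive constants $c,C$, and those implied by $\asymp$, depend only on the dimension and $C_P$, unless a subscript indicates otherwise.

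## 2 The Laplacian pyramid with a landmark budget

Fix integers $m_l\ge1$. A pyramid for a target $f$ consists of corrections $s_0,s_1,\dots$, where $s_l$ is a real linear combination of at most $m_l$ Gaussians. Its residuals are
$$e_0=f,\qquad e_{l+1}=e_l-s_l .$$

**Definition 2.1 (Descending pyramid).** A pyramid is descending if $\langle e_l,s_l\rangle\ge\|s_l\|^2$ for every $l$.

Suppose $s_l$ minimizes $\|e_l-s\|^2+\lambda_l\|s\|_{\mathcal H}^2$ over some subspace, with $\lambda_l\ge0$. Then $\langle e_l-s_l,s_l\rangle=\lambda_l\|s_l\|^2_{\mathcal H}\ge0$. Population KRR is therefore descending, as are its conjugate gradient iterates started from zero. Every descending pyramid has $\|e_{l+1}\|^2\le\|e_l\|^2-\|s_l\|^2$, and hence
$$\sum_l\|s_l\|^2\le\|f\|^2. \tag{2.1}$$

## 3 Landmarks sampled from the cover tree

Let $Q_l\subset\mathcal X$ be $r_l$-separated, as required by the separation invariant of [1], and let $m_l\le|Q_l|$. The landmark set $\Gamma_l$ is a uniformly random $m_l$-element subset of $Q_l$, drawn independently of the earlier levels. The correction $s_l$ lies in the span of $\{G_{q,r_l}:q\in\Gamma_l\}$. Put $p_l=m_l/|Q_l|$.

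**Theorem 3.1.** *Let $P$ be doubling.*

*(a) Suppose $\sum p_l<\infty$. For every $f\in L^2(P)$ and every rule for choosing the coefficients of $s_l$, almost surely either $e_l=0$ for some $l$, or $\inf_l\|e_l\|>0$.*

*(b) Suppose $\sum p_l=\infty$, every point of $\mathcal X$ is within $2r_l$ of $Q_l$, and $s_l$ is the orthogonal projection of $e_l$ onto the span of the landmark kernels. Then $\|e_l\|\to0$ almost surely for every continuous $f$.*

Part (a) allows any sample size, noise, regularization and solver. If the sets $Q_l$ are built from the data stream, it applies after conditioning on the stream and the tree. The exception $e_l=0$ requires $f$ to be a finite sum of Gaussians on $\mathcal X$. If $\mathcal X$ has interior points, analytic continuation excludes this even for $f\equiv1$.

The square-root rule has $p_l=O(|Q_l|^{-1/2})$, which is summable whenever $|Q_l|$ grows exponentially. The same holds if only a fixed proportion of the nodes are eligible as landmarks.

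The next result shows that freezing the levels is not the cause of the failure.

**Theorem 3.2.** *Let $P$ be uniform on $\mathbb R^d/\mathbb Z^d$, let $r_0\le1$, and use periodized Gaussians and the torus metric. Let $U_l$ be the span of all landmark kernels of levels $k<l$. If $\sum p_l<\infty$, then for every $f\in L^2(P)$, almost surely either $f\in U_l$ for some $l$, or $\inf_l\operatorname{dist}(f,U_l)>0$.*

## 4 Freely placed landmarks

In this section $P$ is uniform on $\Omega=[0,1]^d$. Landmarks may lie anywhere in $\mathbb R^d$, need not be separated, and may depend on $f$.

Let $\mathcal G(m,r)$ consist of the linear combinations of at most $m$ Gaussians of bandwidth $r$. Define $\mathcal G^*(m,r)$ likewise, with each Gaussian having its own bandwidth in $(0,r]$. We consider two models:
$$
\begin{aligned}
&\text{shared bandwidths:}&& s_l\in\mathcal G(m_l,r_l), && v_l:=m_l\,r_l^d;\\
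&\text{individual bandwidths:}&& s_l\in\mathcal G^*(m_l,r_l), && v_l:=m_l^{\max(1,d/2)}\,r_l^d .
\end{aligned}
$$

**Theorem 4.1.** *In either model the following hold.*

*(a) Suppose $\sum v_l<\infty$. For all $\varepsilon>0$ and $B\ge1$ there is $f\in C^\infty(\Omega)$ with $\|f\|=1$ such that*
$$\Big\|f-\sum_{l\le L}s_l\Big\|\ge1-\varepsilon$$
*for all $L$ and all corrections with $\sum_{l\le L}\|s_l\|^2\le B^2$. If $\sum\sqrt{v_l}<\infty$, the last condition may be weakened to $\max_l\|s_l\|\le B$.*

*(b) Suppose $\sum v_l=\infty$. Then every continuous $f$ has a descending pyramid with $\|e_l\|\to0$.*

*In particular, by (2.1), descending pyramids can learn all continuous targets if and only if $\sum v_l=\infty$.*

The quantity $v_l$ measures the volume on which one level can act. The next two statements make this precise.

**Lemma 4.2.** *Every $g\in\mathcal G(m,r)$ satisfies $\|g\|_1^2\le(4\pi)^{d/2}mr^d\|g\|^2$.*

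*Proof.* As in [10], we compare a trace with a Hilbert–Schmidt norm. Write $g=\sum c_j\psi_j^2$, where $\psi_j(x)=e^{-|x-x_j|^2/4r^2}$. The kernel
$$K(x,y)=\sum_jc_j\psi_j(x)\psi_j(y)=g\Big(\frac{x+y}2\Big)e^{-|x-y|^2/8r^2}$$
is symmetric and has rank at most $m$ on $L^2(\Omega)$. Hence $K(x,y)=\sum_{k}\lambda_ku_k(x)u_k(y)$, with at most $m$ continuous orthonormal functions $u_k$. Since $g(x)=K(x,x)$ and $\Omega$ is convex,
$$\|g\|_1^2\le\Big(\sum|\lambda_k|\Big)^2\le m\iint_{\Omega^2}K^2\le m(4\pi r^2)^{d/2}\|g\|^2.\qquad\square$$

**Proposition 4.3.** *Let $\chi\in C_c^\infty((0,1)^d)$. For all $m\ge1$, $r>0$, $N\in\mathbb R$ and $g\in\mathcal G^*(m,r)$,*
$$\Big|\int g(x)\chi(x)e^{iNx_d}\,dx\Big|^2\le C_\chi\big(m^{\max(1,d/2)}r^d+r^2\big)\|g\|^2 .$$

Nothing is assumed about the coefficients of $g$ or about its size outside $\Omega$. The power $d/2$ is attained by the following example.

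**Lemma 4.4.** *Put $t=|x|^2/2r^2$, $\rho=r\sqrt m$ and $\psi(x)=e^{-t}\sum_{k<m}t^k/k!$. Then $\psi$ is a locally uniform limit of elements of $\mathcal G^*(m,r)$, and*
$$\Big(1-\frac{|x|^2}{2\rho^2}\Big)_+\le\psi(x)\le2e^{-|x|^2/4\rho^2}.$$

*Proof.* Replace $t^k$ by $((1-e^{-\eta t})/\eta)^k$. This gives a combination of the $m$ Gaussians $e^{-(1+j\eta)t}$, $0\le j<m$, which tends to $\psi$ as $\eta\downarrow0$.

Next, $\psi=\Pr(Y<m)$ for a Poisson variable $Y$ with mean $t$. Markov's inequality gives the lower bound. It also gives $\psi\le2^m\,\mathbb E2^{-Y}=2^me^{-t/2}$, and the upper bound follows from $\psi\le\psi^{1/m}$. $\square$

Thus $m$ concentric Gaussians can imitate one bump that is $\sqrt m$ times wider. For $d\ge3$ and large $m$, this bump has much more volume than $m$ separate Gaussians. The construction uses large coefficients and is not proposed as a numerical method.

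**Corollary 4.5.** *Let $d\ge2$ and $r\le1$. The least $m$ for which some $g\in\mathcal G^*(m,r)$ has $\|1-g\|\le1/2$ is of order $r^{-2}$. For $\mathcal G(m,r)$ it is at least $cr^{-d}$.*

*Proof.* Fix $\chi$ as in Prop. 4.3 with $\|\chi\|=1$ and $\langle1,\chi\rangle\ge3/4$. Any such $g$ has $\langle g,\chi\rangle\ge1/4$ and $\|g\|\le3/2$. Prop. 4.3 and Lemma 4.2 give the lower bounds. For the upper bound, $\psi\in[3/4,1]$ on $\Omega$ once $mr^2\ge2d$. $\square$

## 5 Landmark and memory requirements

In the setting of Thm. 3.1(b), the budget $m_l=\lceil|Q_l|/(l+1)\rceil$ suffices, so a vanishing fraction of the nodes is enough.

By Thm. 3.1(a), convergence to a target that is not a finite Gaussian sum forces $m_l\ge|Q_l|/l^2$ for infinitely many $l$. At those levels the dense matrices of [1] have at least $|Q_l|^2/l^4$ entries, in place of $O(|Q_l|)$. This is a statement about dense storage, and does not exclude savings from sparse truncation.

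For freely placed landmarks and $m_l$ of order $2^{\beta l}$, Thm. 4.1 gives the following conditions for descending pyramids to learn all continuous targets on the cube.

| Bandwidths within a level | Necessary and sufficient condition | Square-root budget, $\beta=d/2$ |
|---|---|---|
| shared | $\beta\ge d$ | fails for every $d$ |
| individual | $\beta\ge\min(d,2)$ | succeeds exactly when $d\ge4$ |

## 6 Outlook

Three questions remain open.

- **(O1)** Thm. 4.1(a) bounds the norms of the corrections, while Thm. 3.2 uses random landmarks. We do not know the thresholds when free placement is combined with unrestricted cancellation between levels.
- **(O2)** Thm. 3.2 uses Fourier analysis, and we have not extended it to general doubling distributions.
- **(O3)** Our convergence statements concern population fits. Finite-sample rates near the thresholds remain to be found.

## Appendix A. Preparatory material

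We use three classical facts.

- **(F1)** If $Q\subset\mathbb R^D$ is finite and $r$-separated, the smallest eigenvalue of $(G_{q,r}(q'))_{q,q'\in Q}$ is at least $c(D)>0$ [15, Cor. 12.4].
- **(F2)** For $m$ points $y_j\in\mathbb R^d$, the maximal function $M(w)=\sup_{s>0}s^{-d}\#\{j:|y_j-w|\le s\}$ satisfies $|\{M>t\}|\le Cm/t$. This is the Hardy–Littlewood inequality.
- **(F3)** Gaussian convolution does not increase the number of sign changes of a signed measure on $\mathbb R$, provided it converges absolutely [16, Ch. 5]. Here a measure has at most $k$ sign changes if $\mathbb R$ splits into $k+1$ intervals, possibly single points, on each of which the measure has one sign.

### A.1 Separated landmarks

**Lemma A.1.** *Let $P$ be doubling and let $Q\subset\mathcal X$ be $r$-separated. Put $\mu_q=P(\mathcal B(q,r))$, $g=\sum_{q\in Q}c_qG_{q,r}$ and $H(x)=\sum_q|c_q|e^{-|x-q|/r}$. Then*
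$$\|g\|^2\asymp\|H\|^2\asymp\sum_qc_q^2\mu_q,$$
*and for all $x,y\in\mathbb R^D$,*
$$|g(y)|+r|\nabla g(y)|\le Ce^{|x-y|/r}H(x). \tag{A.1}$$

*Proof.* Inequality (A.1) holds term by term.

Separation gives $\sum_qe^{-\alpha|x-q|/r}\le C_\alpha$ for $\alpha>0$. Doubling gives $P(\mathcal B(q,tr))\le Ct^C\mu_q$ for $t\ge1$, and therefore
$$\int e^{-|x-q|/r}dP\le C\mu_q,\qquad \mu_{q'}\le C(1+|q-q'|/r)^C\mu_q. \tag{A.2}$$
By Cauchy–Schwarz, $H^2\le C\sum c_q^2e^{-|x-q|/r}$. Hence $\|g\|^2\le C\|H\|^2\le C\sum c_q^2\mu_q$.

For the converse we use the Combes–Thomas argument. Let $K$ be the matrix in (F1), fix $q_0\in Q$, and put $E=\operatorname{diag}(e^{\alpha|q-q_0|/r})$. Schur's test gives $\|EKE^{-1}-K\|_{\rm op}\le C\alpha$ for $\alpha\le1$. For a small fixed $\alpha$, (F1) then gives $\|EK^{-1}E^{-1}\|_{\rm op}\le C$, so
$$|(K^{-1})_{qq_0}|\le Ce^{-\alpha|q-q_0|/r}.$$
Since $(c_q)=K^{-1}(g(q))$, Schur's test and (A.2) yield $\sum c_q^2\mu_q\le C\sum g(q)^2\mu_q$.

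For $\eta<1/2$ and $x\in\mathcal B(q,\eta r)$, (A.1) gives $|g(q)|\le|g(x)|+C\eta H(q)$. Also $H(q)^2\mu_q\le C\int_{\mathcal B(q,r/2)}H^2dP$. Average the squared first inequality over $\mathcal B(q,\eta r)$, and sum using doubling and disjointness of the balls:
$$\sum c_q^2\mu_q\le C_\eta\|g\|^2+C\eta^2\|H\|^2 .$$
For small $\eta$ the last term is absorbed into the left side. $\square$

**Lemma A.2.** *In the same setting, let $\Pi_S$ be the orthogonal projection onto the span of $\{G_{q,r}:q\in S\}$. If $\Gamma$ is a uniformly random subset of $Q$ of size $p|Q|$, then for every $h\in L^2(P)$,*
$$\mathbb E\|\Pi_\Gamma h\|^2\asymp p\,\|\Pi_Qh\|^2 .$$

*Proof.* By Lemma A.1, the Gram matrix of any subfamily of $(\mu_q^{-1/2}G_{q,r})$ has its spectrum in $[c,C]$. Thus $\|\Pi_Sh\|^2\asymp\sum_{q\in S}\langle h,G_{q,r}\rangle^2/\mu_q$ for all $S\subset Q$. Take expectations. $\square$

### A.2 Oscillating targets

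**Lemma A.3.** *Let $P$ be uniform on $\Omega$ and $\chi\in C_c^\infty((0,1)^d)$. For every $g\in\mathcal G^*(m,r)$ and $N>0$,*
$$|\langle g,\chi\sin(Nx_d)\rangle|^2\le C_\chi\,2^mN^{-1}\|g\|^2 .$$

*Proof.* Consider a nonzero real function $\sum_{j\le m}a_je^{b_j}$ of one variable, with polynomials of degrees $\deg a_j\le k$ and $\deg b_j\le2$. Dividing by $e^{b_m}$ and differentiating $k+1$ times leaves $m-1$ terms, with degrees at most $2k+1$. By Rolle's theorem and induction, the function has at most $(k+1)(2^m-1)$ zeros. (If the derivative vanishes identically, there are at most $k$.) Taking $k=1$ shows that $g$ has at most $2^{m+1}$ intervals of monotonicity on each line.

Fix a line parallel to the last axis and put $\tau=\pi/N$. If $g$ is monotone on $[a,b]$ and $b-a\ge\tau$, then
$$2\int_a^bg\sin Nt=\Big(\int_a^{a+\tau}+\int_{b-\tau}^b\Big)g\sin Nt+\int_a^{b-\tau}\big(g(t)-g(t+\tau)\big)\sin Nt .$$
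By monotonicity, the last integral has modulus at most $\big|\int_a^{a+\tau}g-\int_{b-\tau}^bg\big|$. On shorter intervals we use the bound $\int_a^b|g|$.

Consequently, for each $u\in[0,1]$ we have $|\int_u^1g\sin Nt|\le2\int_E|g|$ for some $E\subset[0,1]$ with $|E|\le2^{m+2}\tau$. Apply Cauchy–Schwarz, write $\chi(t)=\int_0^t\chi'(u)\,du$ on the line, and integrate over all lines. $\square$

## Appendix B. Proofs

### B.1 Proof of Thm. 3.1

(a) Put $\theta_l=\|\Pi_{\Gamma_l}e_l\|^2/\|e_l\|^2$, with $\theta_l=0$ if $e_l=0$. No choice of coefficients does better than the projection, so
$$\|e_{l+1}\|^2\ge(1-\theta_l)\|e_l\|^2 .$$
Since $\Gamma_l$ is independent of $e_l$, Lemma A.2 gives $\mathbb E\theta_l\le Cp_l$. Almost surely, therefore, $\sum\theta_l<\infty$, and $\prod_{l\ge L}(1-\theta_l)>0$ for some $L$. If $e_0,\dots,e_L$ are nonzero, it follows that $\inf\|e_l\|>0$.

(b) For continuous $h$, define the seminorm
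$$\omega_l(h)=\Big\|\sup_{y\in\mathcal X}|h(y)-h(\cdot)|\,e^{-|\cdot-y|^2/4r_l^2}\Big\| .$$
Uniform continuity gives $\omega_l(f)\to0$. For $k<l$, the gradient bound (A.1) and Lemma A.1 give $\omega_l(s_k)\le C2^{k-l}\|s_k\|$. By (2.1),
$$\mathbb E\,\omega_l(e_l)^2\le2\omega_l(f)^2+C\sum_{k<l}2^{k-l}\,\mathbb E\|s_k\|^2\longrightarrow0. \tag{B.1}$$

By separation and covering, $\Theta=\sum_{q\in Q_l}G_{q,r_l}$ lies between $c$ and $C$ on $\mathcal X$. The function $g=\sum_{q\in Q_l}h(q)G_{q,r_l}$ satisfies $\|g-\Theta h\|\le C\omega_l(h)$. Hence
$$c\|h\|^2-C\omega_l(h)\|h\|\le\langle h,g\rangle\le C\|\Pi_{Q_l}h\|\big(\|h\|+\omega_l(h)\big).$$
So either $\omega_l(h)\ge c'\|h\|$ or $\|\Pi_{Q_l}h\|\ge c'\|h\|$. Taking $h=e_l$ and applying Lemma A.2, we obtain
$$p_l\,\mathbb E\|e_l\|^2\le C\,\mathbb E\|s_l\|^2+Cp_l\,\mathbb E\,\omega_l(e_l)^2 .$$

The sequence $\mathbb E\|e_l\|^2$ decreases to a limit $a$. If $a>0$, then (B.1) gives $ap_l/2\le C\,\mathbb E\|s_l\|^2$ for large $l$. This contradicts (2.1) and $\sum p_l=\infty$. Thus $a=0$, and the decreasing sequence $\|e_l\|$ tends to zero almost surely. $\square$

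### B.2 Proof of Thm. 3.2

*Step 1: one level.* Let $Q$ be $r$-separated, with $r\le1$. Put $g=\sum c_qG_{q,r}$ and $T(\xi)=\sum c_qe^{-i\xi\cdot q}$. The Fourier coefficients of $g$ are $(2\pi r^2)^{d/2}e^{-r^2|\xi|^2/2}T(\xi)$, for $\xi\in2\pi\mathbb Z^d$.

We recall Ingham's argument, cf. [17]. Take a nonzero $\phi\in C_c^\infty(\mathcal B(0,1/2))$. Choose $A$ so large that $F(\xi)=(A^2-|\xi|^2)|\hat\phi(\xi)|^2$ has positive integral. The inverse transform of $F$ is supported in $\mathcal B(0,1)$. By Poisson summation, for every $\xi_0\in\mathbb R^d$,
$$\sum_\xi F(r(\xi-\xi_0))|T(\xi)|^2=cr^{-d}\sum c_q^2 .$$
Since $F$ is bounded, and nonpositive for $|\xi|>A$,
$$\sum_{|\xi-\xi_0|\le A/r}|T(\xi)|^2\ge cr^{-d}\sum c_q^2. \tag{B.2}$$

Separation and Cauchy–Schwarz bound both $\|g\|^2$ and $\|\sum c_qG_{q,r/2}\|^2$ by $Cr^d\sum c_q^2$. With (B.2) at $\xi_0=0$, we get $\|g\|^2\asymp r^d\sum c_q^2$. So Lemma A.2 also holds on the torus.

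Let $\mathsf H_R$ be the projection onto frequencies $|\xi|\ge R$. Then
$$ce^{-(rR+2A)^2/2}\|g\|\le\|\mathsf H_Rg\|\le Ce^{-3r^2R^2/8}\|g\|. \tag{B.3}$$
The lower bound follows from (B.2) with $|\xi_0|=R+A/r$. The upper bound follows by comparing Fourier coefficients with those of $\sum c_qG_{q,r/2}$.

*Step 2: a level makes a uniform angle with all coarser levels.* Let $g_k$ be any combination of the level-$k$ kernels centered in $Q_k$. Put $b_k=\|g_k\|$ and $S_k=\|g_0+\dots+g_k\|$. Apply (B.3) with $R=\omega/r_l$, and use $4^j\ge4j$ for $j\ge1$. This gives
$$b_l\le\Lambda S_l+C\Lambda\sum_{j=1}^le^{-3j\omega^2/2}\,b_{l-j},\qquad \Lambda:=Ce^{(\omega+2A)^2/2}\ge1 .$$
As $\omega\to\infty$ we have $\Lambda^2e^{-3\omega^2/2}\to0$. Fix $\omega$ so that $C\Lambda\sum_{j\ge1}(3\Lambda e^{-3\omega^2/2})^j\le1/4$.

We claim that $b_l\le2\Lambda S_l$ for all $l$. This is clear for $l=0$. If it holds for all $k<l$, then $S_{k-1}\le S_k+b_k\le3\Lambda S_k$ for $1\le k<l$. Hence $b_{l-j}\le(3\Lambda)^jS_{l-1}$, and
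$$b_l\le\Lambda S_l+\tfrac14S_{l-1}\le\Lambda S_l+\tfrac14(S_l+b_l).$$
The claim follows.

*Step 3: conclusion.* Now let $e_l$ be the residual of the orthogonal projection of $f$ onto $U_l$. Write $h=e_l-e_{l+1}=u+g$, with $u\in U_l$ and $g$ in the span of the level-$l$ landmark kernels. By Step 2,
$$\|h\|^2=\langle e_l,g\rangle\le2\Lambda\|\Pi_{\Gamma_l}e_l\|\,\|h\| .$$
The relative decrease $\|h\|^2/\|e_l\|^2$ therefore has expectation at most $C\Lambda^2p_l$. Conclude as in B.1(a). $\square$

### B.3 Proof of Prop. 4.3 for $d\ge2$

Write $g=\sum_{j=1}^mc_jG_{y_j,\sigma_j}$ with $\sigma_j\le r$, and put $h=ge^{iNx_d}$. Completing squares gives $h=\sum h_j$, where
$$h_j(x)=c_j'\exp\Big(-\frac{(x-z_j)\cdot(x-z_j)}{2\sigma_j^2}\Big),\qquad z_j=y_j+iN\sigma_j^2\mathbf e_d .$$
Here $\mathbf e_k$ is the $k$-th coordinate vector. We first find a null direction in which the $z_j$ look sparse from a given point.

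**Lemma B.1.** *There is a function $M$ with $|\{M>t\}|\le Cm/t$ and the following property. If $M(w)<\infty$, there is $\nu\in\mathbb C^d$ with $|\nu|=1$ and $\nu\cdot\nu=0$ such that*
$$\#\{j:|\nu\cdot(z_j-w)|\le s\}\le Cm^{1-2/d}M(w)^{2/d}s^2\qquad\text{for all }s>0 .$$

*Proof.* For $d=2$, take $\nu=(1,i)/\sqrt2$. Then $\sqrt2\,|\nu\cdot(z_j-w)|=|y_j-N\sigma_j^2\mathbf e_1-w|$. Apply (F2) to the points $y_j-N\sigma_j^2\mathbf e_1$.

For $d\ge3$, let $M$ be the maximal function of the $y_j$. Choose $u_3,\dots,u_d$ independently and uniformly in the closed complex disc of radius $1/(8d)$, and put
$$\nu(u)=\big(1-u\cdot u,\ i(1+u\cdot u),\ 2u_3,\dots,2u_d\big).$$
Then $\nu(u)\cdot\nu(u)=0$ and $1\le|\nu(u)|\le2$.

Fix $j$, and write $b=z_j-w$ and $\beta=b_1+ib_2$. Since $b_1,b_2$ are real,
$$F_j(u):=\nu(u)\cdot b=\beta-(u\cdot u)\bar\beta+2\sum_{k\ge3}u_kb_k .$$
Let $B_j=\max(|\beta|,|b_3|,\dots,|b_d|)$, so that $B_j\ge|y_j-w|/\sqrt d>0$. We claim that there is an index $k=k(j)$, and a point $u_j^*$ depending only on the other coordinates of $u$, with
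$$|F_j(u)|\ge\tfrac12B_j\,|u_k-u_j^*| . \tag{B.4}$$

If $B_j=|\beta|$, then $|F_j|\ge B_j/2$, and we take $k=3$ and $u_j^*=0$. Otherwise choose $k$ with $B_j=|b_k|$. Changing $u_k$ to $u_k'$ changes $F_j$ by $(u_k'-u_k)(2b_k-(u_k+u_k')\bar\beta)$, which has modulus at least $B_j|u_k'-u_k|$. Let $u_j^*$ minimize $|F_j|$ in this coordinate. The triangle inequality gives (B.4).

We now split the indices by scale, as in Hedberg's estimate for Riesz potentials. Put $R=(m/M(w))^{1/d}$ and, for $n\in\mathbb Z$,
$$J_{k,n}=\{j:k(j)=k,\ 2^nR\le B_j<2^{n+1}R\}.$$
The definition of $M$ gives $|J_{k,n}|\le Cm\min(1,2^{nd})$.

Condition on all coordinates except $u_k$, and apply (F2) in the plane to the points $u_j^*$, $j\in J_{k,n}$. By (B.4), for any $A>0$, with probability at least $1-CA^{-1}2^{-|n|/2}$,
$$\#\{j\in J_{k,n}:|F_j(u)|\le s\}\le A\,2^{|n|/2}\,|J_{k,n}|\Big(\frac{2s}{2^nR}\Big)^2\qquad\text{for all }s>0 .$$
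For a large constant $A$, a union bound gives one $u$ for which this holds for all $k$ and $n$. The total count is then at most
$$\frac{Cms^2}{R^2}\sum_{n\in\mathbb Z}2^{|n|/2}\,4^{-n}\min(1,2^{nd})\le \frac{Cms^2}{R^2}.$$
The series converges because $d\ge3$. Finally $m/R^2=m^{1-2/d}M(w)^{2/d}$, and normalizing $\nu(u)$ changes only the constant. $\square$

Next we show that $h$ has a small local mean at such a point. Put $n=4dm$ and
$$\Phi(t)=\Big(1-\frac t{nr^2}\Big)_+^n,\qquad\varphi(x)=\Phi(|x|^2).$$

**Lemma B.2.** *Let $|\nu|=1$, $\nu\cdot\nu=0$ and $a_j=\nu\cdot(z_j-w)$. Suppose that $\#\{j:|a_j|\le s\}\le\epsilon s^2/r^2$ for all $s>0$. Then*
$$\Big|\int h(x)\varphi(x-w)\,dx\Big|\le C\min(1,\epsilon)^d\int_{|x-w|\le r\sqrt n}|g(x)|\,e^{-|x-w|^2/4r^2}dx .$$

*Proof.* Translate so that $w=0$. Since $\varphi(x)\le e^{-|x|^2/r^2}$, we may assume that $\epsilon$ is below a small constant. Order the $a_j$ by modulus, so that $|a_j|^2\ge jr^2/\epsilon$.

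Put $\zeta(x)=\nu\cdot x$, $\partial=\nu\cdot\nabla$ and $T_j=\zeta+\sigma_j^2\partial$. Because $\partial\zeta=\nu\cdot\nu=0$, the operators $T_j$ commute, although the $\sigma_j$ differ. Direct differentiation gives $T_jh_j=a_jh_j$. Therefore
$$\prod_{j=1}^m\Big(1-(T_j/a_j)^{2d}\Big)h=0 .$$
This operator has order $n/2$, and $\varphi\in C_c^{n-1}$. With $T_j'=\zeta-\sigma_j^2\partial$, integration by parts gives
$$\int h\varphi=\int h\,(\varphi-\tilde\varphi),\qquad \tilde\varphi:=\prod_j\Big(1-(T_j'/a_j)^{2d}\Big)\varphi . \tag{B.5}$$

Write $t=|x|^2$. Since $\partial t=2\zeta$,
$$T_j'\big(\zeta^k\Psi(t)\big)=\zeta^{k+1}\big(\Psi-2\sigma_j^2\Psi'\big)(t).$$
For $k\le n/2$ we have $|\Phi^{(k)}(t)|\le r^{-2k}e^{-t/2r^2}$. As $\sigma_j\le r$ and $|\zeta|\le|x|$, any product of $k\le n/2$ operators $T_j'$ maps $\varphi$ to a function of modulus at most $(3|x|)^ke^{-t/2r^2}$. Expanding the product in (B.5), with $y=9\epsilon t/r^2$, we get
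$$|\varphi-\tilde\varphi|\le\Big(\prod_{j\ge1}\big(1+(y/j)^d\big)-1\Big)e^{-t/2r^2}.$$

Since $d\ge2$, the logarithm of the product is at most $\int_0^\infty\log(1+(y/s)^d)\,ds=Cy$. Also $\sum_j(y/j)^d\le2y^d$. The bracket is therefore at most $2y^de^{Cy}$. For small $\epsilon$ it follows that $|\varphi-\tilde\varphi|\le C\epsilon^de^{-t/4r^2}$. Both functions vanish for $|x|>r\sqrt n$, so (B.5) proves the lemma. $\square$

We can now prove the proposition. If $r\sqrt n\ge\operatorname{dist}(\operatorname{supp}\chi,\partial\Omega)$, then $mr^2\ge c_\chi$, and Cauchy–Schwarz suffices.

Otherwise put $\chi_r=\chi*\varphi/\!\int\varphi$, which is supported in $\Omega$. From $(1-|x|^2/r^2)_+\le\varphi\le e^{-|x|^2/r^2}$ we get $\int\varphi\asymp r^d$ and $|\chi_r-\chi|\le C_\chi r$. Replacing $\chi$ by $\chi_r$ thus changes $\int h\chi$ by at most $C_\chi r\|g\|$.

By Lemma B.1, Lemma B.2 applies at almost every $w$, with $\epsilon(w)=Cr^2m^{1-2/d}M(w)^{2/d}$. The weak-type bound for $M$ gives
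$$|\{\epsilon>t\}|\le C(mr^2/t)^{d/2},\qquad\text{and so}\qquad\int_{\mathbb R^d}\min(1,\epsilon)^{2d}\le C(mr^2)^{d/2}.$$
Integrate Lemma B.2 against $|\chi(w)|/\!\int\varphi$. Only values of $g$ in $\Omega$ occur. Cauchy–Schwarz and Young's convolution inequality give
$$\Big|\int h\chi_r\Big|\le C_\chi(mr^2)^{d/4}\|g\| .\qquad\square$$

### B.4 Proof of Prop. 4.3 for $d=1$

We prove the stronger bound $\|g\|_1^2\le Cmr\|g\|^2$. Assume $g\ne0$, and order the bandwidths as $r\ge\sigma_1\ge\dots\ge\sigma_m$. Let $W$ be one of the functions
$$1,\qquad W_1=1+\tfrac12\cos(x/r),\qquad W_2=1+\tfrac12\sin(x/r).$$
Since $e^{1/2}<2$, each is the convolution of a positive bounded function $W^0$ with the normal density of variance $r^2$.

For $a\ne0$, we build $g-aW$ as in [13]. Start from $-aW^0$ and convolve with variance $r^2-\sigma_1^2$. Add a suitable point mass at $y_1$, convolve with variance $\sigma_1^2-\sigma_2^2$, and continue, ending with variance $\sigma_m^2$. Each point mass adds at most two sign changes. By (F3), $g-aW$ has at most $2m$ sign changes.

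It follows that $u=\log|g/W|$ takes each noncritical value at most $4m$ times. On $E_a=\{x\in[0,1]:a<|g(x)|\le2a\}$, with $a>0$, the values of $u$ lie in an interval of length $\log6$. The area formula gives
$$\int_{E_a}\Big|\frac{g'}g-\frac{W'}W\Big|\le4m\log6 .$$
Comparing with $W=1$ shows that $\int_{E_a}|W_k'/W_k|\le Cm$ for $k=1,2$. Since $|W_1'/W_1|+|W_2'/W_2|\ge1/(3r)$, we obtain $|E_a|\le Cmr$. Therefore
$$\|g\|_1\le\sum_{k\in\mathbb Z}2^{k+1}\min\big(Cmr,\,4^{-k}\|g\|^2\big)\le C\sqrt{mr}\,\|g\| .\qquad\square$$

### B.5 Proof of Thm. 4.1

(a) Fix a nonzero real $\chi\in C_c^\infty((0,1)^d)$, and put
$$f_N=\frac{\chi\sin(Nx_d)}{\|\chi\sin(Nx_d)\|}.$$
The denominator tends to $\|\chi\|/\sqrt2$. Let $\gamma_l(N)$ be the supremum of $|\langle s,f_N\rangle|$ over the admissible level-$l$ corrections with $\|s\|\le1$. For large $N$, Lemma A.3 together with Lemma 4.2 or Prop. 4.3 gives
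$$\gamma_l(N)^2\le C_\chi\min\big(2^{m_l}/N,\ v_l+r_l^2\big).$$
By dominated convergence, $\sum_l\gamma_l(N)^2\to0$. If $\sum\sqrt{v_l}<\infty$, then also $\sum_l\gamma_l(N)\to0$. Both assertions follow by taking $N$ large in
$$\Big\|f_N-\sum_{l\le L}s_l\Big\|\ge1-\sum_{l\le L}\gamma_l(N)\|s_l\| .$$

(b) Suppose first that $v_l=m_lr_l^d$. This covers shared bandwidths, and individual bandwidths for $d\le2$. Let $Q_l$ be a maximal $r_l$-separated subset of $\Omega$, so that $|Q_l|\asymp r_l^{-d}$ for large $l$. Apply Thm. 3.1(b) with $\min(m_l,|Q_l|)$ landmarks.

It remains to treat individual bandwidths for $d\ge3$. Here $\sum\rho_l^d=\infty$, where $\rho_l=r_l\sqrt{m_l}$. We show that any nonzero residual $h$, at any level, can be reduced by a fixed factor using finitely many further levels. Repeating this proves the theorem.

Take $\psi$ from Lemma 4.4, with $\rho\le1$. Choose $a$ uniformly in $\Omega$, and let $\Pi$ be the projection in $L^2(\Omega)$ onto the span of $\psi(\cdot-a)$. We have $\|\psi(\cdot-a)\|^2\asymp\rho^d\asymp\int\psi$. Hence, for every $u\in L^2(\Omega)$, extended by zero,
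$$\mathbb E\|\Pi u\|^2\asymp\rho^d\,\Big\|u*\frac{\psi}{\int\psi}\Big\|^2\le\rho^d\|u\|^2 . \tag{B.6}$$
By Lemma 4.4, $\psi/\!\int\psi$ is an approximate identity as $\rho\to0$, uniformly in $m$. So there is $\rho_*\in(0,1]$, depending on $h$, such that $\mathbb E\|\Pi h\|^2\ge c\rho^d\|h\|^2$ whenever $\rho\le\rho_*$.

Set $s_l=0$ until $r_l\le\rho_*$. From then on, use $\min(m_l,\lfloor\rho_*^2/r_l^2\rfloor)$ Gaussians, and redefine $\rho_l$ accordingly. The series $\sum\rho_l^d$ still diverges, because every modified term is at least $(\rho_*/2)^d$. Choose a finite block of subsequent levels with $1\le\sum\rho_l^d\le2$.

Within this block, start from $h$ and put $h_{l+1}=h_l-\Pi_lh_l$, with independent centers. The total decrease of the squared norm is $\Delta=\sum\|\Pi_lh_l\|^2\le\|h\|^2$. Since $\|h_l\|\le\|h\|$,
$$\|h_l-h\|^2\le2\langle h-h_l,h\rangle=2\sum_{k<l}\langle\Pi_kh_k,\Pi_kh\rangle .$$
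By Cauchy–Schwarz and (B.6), $\mathbb E\|h_l-h\|^2\le C\|h\|(\mathbb E\Delta)^{1/2}$. As $\Pi_l$ is independent of $h_l$, a second use of (B.6) gives
$$c\|h\|^2\le\sum_l\mathbb E\|\Pi_lh\|^2\le2\,\mathbb E\Delta+C\sum_l\rho_l^d\,\mathbb E\|h_l-h\|^2\le C\|h\|(\mathbb E\Delta)^{1/2}.$$
Thus some choice of centers has $\Delta\ge c\|h\|^2$, with $c$ depending only on $d$.

Finally, replace each of the finitely many bumps by a close approximation from $\mathcal G^*(m_l,r_l)$. The projections depend continuously on the bumps, so we can keep $\Delta\ge c\|h\|^2/2$. Every correction is zero or an orthogonal projection of the current residual, so the pyramid is descending. $\square$
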